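# The Number of Interventions Needed to Measure Causal Entropy and Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal entropy and causal information gain quantify how much a variable $X$ controls an outcome $Y$ when $X$ is set according to an intervention protocol $\pi$. We determine, for every protocol and up to absolute constants, how many experiments it takes to measure them. For an outcome with $k$ values and accuracy $\varepsilon$, the answer is

$$\frac{k}{\log k}\,\min_{S}\left\{\frac{\big(\sum_{x\in S}\pi_x^{2/3}\big)^{3/2}}{\varepsilon}+\frac{\big(\sum_{x\notin S}\pi_x\big)^2}{\varepsilon^2}\right\}+\frac{\log^2k}{\varepsilon^2},$$

where $S$ ranges over sets of values of $X$. The lower bound holds for all adaptive strategies, even if the causal graph is known and unconfounded. For a uniform protocol on $m$ values, the cost grows at most like $\sqrt m$ and eventually stops growing. By contrast, estimation from a stochastic intervention has cost nearly linear in $m$. We also give matching bounds for the conditional causal quantities, for the saving offered by the causal chain rule, and for the variance of unbiased entropy estimators.

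## 1 Introduction

Learning methods that use entropy, such as decision trees (Quinlan, 1986) and the information bottleneck (Tishby et al., 2000), must estimate it from data. The cost of doing so is known. Estimating the entropy of a $k$-valued variable to within $\varepsilon$ takes on the order of $k/(\varepsilon\log k)+\log^2k/\varepsilon^2$ samples (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016).

Simoes et al. (2023) introduced interventional versions of entropy and information gain, and Simoes et al. (2024) developed their theory. The latter paper suggests two routes to computing them. First, causal entropy equals an ordinary conditional entropy after a stochastic intervention, which leads to a plug-in estimator. Second, chain rules may simplify the computation in large models. The design of estimators and their rates of convergence are left open.

Here we determine how far these suggestions can be taken, and what any other method could achieve. Our contributions are the following:

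- We prove a lower bound on the number of experiments for each individual protocol, and we give a strategy that attains it.
- We show that the stochastic intervention route can need a factor of order $k$ more experiments than the optimum.
- We find the smallest worst-case variance of an unbiased entropy estimator, at every expected sample size.
- We show that the chain rule reduces the dependence on the length of a vector outcome from exponential to quadratic, and that quadratic is optimal.
- We extend the matching bounds to causal information gain and to the three conditional quantities of Simoes et al. (2024).

Section 2 fixes the model of experimentation. Section 3 treats causal entropy and Section 4 the remaining quantities. Section 5 compares the results with earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2 Formal Setting

Variables have finite ranges and belong to an acyclic structural causal model (SCM) with independent noise variables. The ranges of $X$, $Y$ and $Z$ have sizes $m,k,d\ge2$. Logarithms are natural, and $0\log0=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Throughout, $\varepsilon_0$ is a sufficiently small absolute constant, $k_0$ is a sufficiently large one, and $0<\varepsilon\le\varepsilon_0$.

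### 2.1 The Causal Quantities

An intervention protocol $X'$ for $X$ enters only through its distribution $\pi$ on the range $R_X$. We omit $\mathit{do}(X\sim X')$ from the notation.

**Definition 1 (Causal Quantities; Simoes et al., 2023, 2024).** The *causal entropy* and the *conditional causal entropy* are

$$H_c(Y)=\sum_x\pi_xH(Y\mid \mathit{do}(X=x)),\qquad H_c(Y\mid Z)=\sum_x\pi_xH(Y\mid Z,\mathit{do}(X=x)).$$

The *causal information gain* is $I_c(Y)=H(Y)-H_c(Y)$, and the *conditional causal information gain* is $I_c(Y\mid Z)=H(Y\mid Z)-H_c(Y\mid Z)$. The *post-intervention mutual information* is

$$\mathrm{MI}_c(Y\mid Z)=H_c(Y)-H_c(Y\mid Z)=\sum_x\pi_xI(Y;Z\mid \mathit{do}(X=x)).$$

### 2.2 Strategies and Their Cost

**Definition 2 (Sample Complexity).** An *experiment* observes one fresh unit, either under an atomic intervention $\mathit{do}(X=x)$ or without intervention. A *strategy* knows $\pi$ and the ranges, and may choose its experiments randomly and adaptively. For a quantity $Q$, let $n^*(Q)$ be the least $n$ such that some strategy with at most $n$ experiments estimates $Q$ to within $\varepsilon$, with probability at least $2/3$, in every SCM.

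A stochastic intervention is the special case in which $x$ is drawn afresh for each unit.

**Definition 3 (Protocol Cost).**

$$\Phi(\pi,\varepsilon)=\min_{S\subseteq R_X}\left\{\frac1\varepsilon\Big(\sum_{x\in S}\pi_x^{2/3}\Big)^{3/2}+\frac1{\varepsilon^2}\Big(\sum_{x\notin S}\pi_x\Big)^2\right\}.$$

The first term is at least $\sum_{x\in S}\pi_x/\varepsilon$. Hence $3/(4\varepsilon)\le\Phi(\pi,\varepsilon)\le1/\varepsilon^2$ whenever $\varepsilon\le1$. Changing $\varepsilon$ by a constant factor changes $\Phi$ by at most a constant factor.

## 3 Sample Complexity of Causal Entropy

We first state the main result and compare it with estimation from a stochastic intervention. We then describe the estimator behind it and apply that estimator to the chain rule.

### 3.1 Matching Bounds for Every Protocol

**Theorem 4 (Sample Complexity of Causal Entropy).** For every protocol $\pi$ and every $k\ge2$,

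$$n^*(H_c(Y))\asymp\frac{k}{\log k}\,\Phi(\pi,\varepsilon)+\frac{\log^2k}{\varepsilon^2}.$$

The lower bound holds already for the graph $X\to Y$. The upper bound is attained by a strategy that draws its whole schedule of interventions before seeing any data.

**Example 5.** For the uniform protocol, Lemma 11 gives

$$n^*(H_c(Y))\asymp\frac{k}{\varepsilon\log k}\min\Big\{\sqrt m,\frac1\varepsilon\Big\}+\frac{\log^2k}{\varepsilon^2}.\tag{1}$$

If instead $\sum_x\pi_x^{2/3}$ is bounded, as it is for $\pi_x\propto x^{-2}$, then $\Phi\asymp1/\varepsilon$. Causal entropy then costs the same order as a single ordinary entropy.

**Remark 6 (Intuition for the Exponent $2/3$).** Resolving the entropy under $\mathit{do}(X=x)$ to accuracy $a_x\le1$ takes about $k/(a_x\log k)$ experiments. An adversary can make the unresolved parts independent, so that they add up to about $(\sum_x\pi_x^2a_x^2)^{1/2}$. Minimizing $\sum_x1/a_x$ while keeping this error at $\varepsilon$ gives $a_x\propto\pi_x^{-2/3}$, and hence the first term of $\Phi$. The second term accounts for values too light to be examined one by one.

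### 3.2 Comparison with Stochastic Interventions

Say that a strategy has *independent assignment* if it intervenes on every unit and the assigned values are independent random variables, drawn in advance. This covers stochastic interventions with any distribution, as well as all deterministic schedules. The next statement is a baseline, obtained by the standard argument for conditional entropy (Wu and Yang, 2016; Han et al., 2018).

**Proposition 7 (Cost of Independent Assignment).** Let $\pi$ be uniform, $k\ge k_0$ and $\log(mk)\le k^{1/8}$. Among strategies with independent assignment, the sample complexity of $H_c(Y)$ has order

$$\frac{mk}{\varepsilon\log(mk)}+\frac{\log^2k}{\varepsilon^2}.$$

Take $m=k$ and fix $\varepsilon$. Any estimator based on a stochastic intervention, including the plug-in estimator, needs order $k^2/\log k$ units. By (1), order $k/\log k$ atomic interventions suffice.

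### 3.3 Unbiased Estimation

The calculation in Remark 6 gives an upper bound only if the errors at different values of $X$ cancel. The usual minimax entropy estimators do not ensure this, because their biases can all have the same sign. With a fixed sample size, bias is unavoidable (Paninski, 2003). With a random sample size it can be removed.

**Theorem 8 (Optimal Unbiased Estimation of Entropy).** Let $k\ge2$, $\kappa=k/\log k$ and $t>0$. Consider sequential estimators of entropy that, for every distribution on $k$ symbols, are unbiased and use at most $t$ samples in expectation. Their smallest worst-case variance has order

$$\min\Big\{\frac{\kappa}{t},\frac{\kappa^2}{t^2}\Big\}+\frac{\log^2k}{t}.$$

For $t\ge\kappa$ this equals the minimax squared error of arbitrary estimators, so unbiasedness costs only a constant factor.

### 3.4 What the Chain Rule Can Save

Suppose that the endogenous variables are exactly $X,Y_1,\dots,Y_\ell$, in this causal order, and that each $Y_i$ has $k$ values. Write $\mathbf Y=(Y_1,\dots,Y_\ell)$. If only $X$ can be intervened on, Theorem 4 applies with alphabet size $k^\ell$, and the cost is exponential in $\ell$. The chain rule of Simoes et al. (2024),

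$$H_c(\mathbf Y)=\sum_{i=1}^{\ell}H_c(Y_i\mid\mathbf Y_{<i}),\tag{2}$$

becomes useful once the components can be set as well.

**Theorem 9 (Limit of the Chain Rule).** Allow experiments that intervene on any set of variables. For every protocol, $H_c(\mathbf Y)$ can be estimated to within $\varepsilon$ with

$$O\Big(\frac{\ell^2k}{\varepsilon^2\log k}\Big)$$

experiments. If $k\ge\max\{k_0,\ell\}$ and $\pi$ is uniform on $m\ge\ell^2/\varepsilon^2$ values, every strategy needs this order of experiments. The lower bound holds even if $X$ is known to be the only parent of each $Y_i$.

## 4 Sample Complexity of Causal Information Gain

The protocol cost governs all the quantities of Definition 1. Each is built from a functional $F$ of the outcome distribution. The following table lists $F$, the number $K$ of outcomes, and a second size parameter $r$.

| Quantity $Q$ | $F$ | $K$ | $r$ |
|---|---|---|---|
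| $H_c(Y)$, $I_c(Y)$ | $H(Y)$ | $k$ | $k$ |
| $H_c(Y\mid Z)$, $I_c(Y\mid Z)$ | $H(Y\mid Z)$ | $kd$ | $k$ |
| $\mathrm{MI}_c(Y\mid Z)$ | $I(Y;Z)$ | $kd$ | $\min\{k,d\}$ |

**Theorem 10 (Sample Complexity of All Five Quantities).** For every protocol $\pi$ and every $Q$ in the table,

$$n^*(Q)\asymp\frac{K}{\log K}\,\Phi(\pi,\varepsilon)+\frac{\log^2r}{\varepsilon^2}.$$

For the quantities involving $Z$, the lower bound assumes $k,d\ge k_0$. All lower bounds remain valid if the observational distribution is known exactly.

In particular, the subtraction that defines an information gain produces no cancellation that a strategy could exploit in the worst case.

## 5 Related Work

The quantities and the estimation question come from Simoes et al. (2023, 2024). The closest statistical results are the entropy rates of Jiao et al. (2015) and Wu and Yang (2016), which Theorem 4 recovers when $\pi$ is a point mass. Applied to the pair $(X,Y)$ after a stochastic intervention, those results give the leading term $mk/(\varepsilon\log(mk))$. Han et al. (2018) prove the corresponding quadratic rate for the entropy rate of a Markov chain. In all these works the data are sampled passively. We know of no earlier matching bounds for adaptive experiments or for a general protocol.

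Montgomery-Smith and Schürmann (2014) construct unbiased entropy estimators from waiting times and leave their variance unanalyzed. Theorem 8 gives the optimal order among all such sequential estimators. Lyu and Huang (2026) determine the sample complexity of estimating one entropy with bounded memory. They also combine blocks of dyadic lengths, but their lower bounds concern memory rather than the choice of experiments. The $2/3$-norm appears, for a different reason, in identity testing (Valiant and Valiant, 2017).

Several of our tools are borrowed:

- We remove bias by multilevel randomization (Giles, 2008; Rhee and Glynn, 2015), in the split-sample form of Blanchet and Glynn (2015). Goda et al. (2020) apply multilevel methods to expected information gain when likelihoods can be evaluated.
- Lemma 12 combines the estimator of Grassberger (1988) with the Poisson smoothing of Orlitsky et al. (2016). Hao et al. (2018) use such smoothing for entropy.
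- Lemmas 14 and 15 are explicit versions of the moment-matching construction of Wu and Yang (2016). The two-point bound giving $\log^2r/\varepsilon^2$ also follows that paper.
- Bhattacharyya and Chakraborty (2018) use a chain rule with conditional samples to avoid exponential cost in distribution testing.

## 6 Discussion and Conclusion

The identity between causal entropy and a conditional entropy is exact, but the experiment it suggests can be far from optimal. An optimal experiment studies most interventions briefly and a few randomly chosen ones at length. Our lower bound shows that nothing more can be gained, up to constants, from adaptivity or from observational data.

We have not optimized constants, and the bounds are worst-case over SCMs. We leave open the lower bounds for the conditional quantities when one of $Y$ and $Z$ has very few values. We also leave open the exact dependence on the protocol in Theorem 9.

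## Appendix A Relating Protocols and Budgets

In the appendices, $(F,K,r)$ is a row of the table in Section 4 and $\kappa=K/\log K$. The *outcome* is $Y$ in the first row and $(Y,Z)$ in the others. Its distribution under $\mathit{do}(X=x)$ is $q_x$. Put $\phi(u)=\min\{u,u^{2/3}\}$. The following lemma is used for both the upper and the lower bounds.

**Lemma 11 (Threshold Form of the Protocol Cost).** For every $\varepsilon>0$ there is a unique $\theta>0$ such that $T:=\sum_x\phi(\pi_x/\theta)$ satisfies $\theta^2T=\varepsilon^2$. Moreover,

$$\Phi(\pi,\varepsilon)\le T\le4\Phi(\pi,\varepsilon).$$

For uniform $\pi$, $T=\min\{\sqrt m/\varepsilon,\,1/\varepsilon^2\}$.

*Proof.* The function $\theta\mapsto\sum_x\min\{\theta\pi_x,\theta^{4/3}\pi_x^{2/3}\}$ increases strictly and continuously from $0$ to $\infty$. This gives $\theta$.

For a set $S$, let $\alpha$ and $\beta$ be the two terms in Definition 3. Bound $\phi(u)$ by $u^{2/3}$ on $S$ and by $u$ elsewhere. Substituting $1/\theta=\sqrt T/\varepsilon$ gives

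$$1\le(\alpha/T)^{2/3}+(\beta/T)^{1/2}.$$

Hence $\alpha+\beta\ge T/4$ for every $S$. Equality holds in the display for $S=\{x:\pi_x\ge\theta\}$, so $\alpha+\beta\le T$ for that set.

For uniform $\pi$, the defining equation reads $T=\min\{\sqrt T/\varepsilon,(mT/\varepsilon^2)^{1/3}\}$, which has the stated solution. ∎

## Appendix B Proofs for the Upper Bounds

**Lemma 12 (One Symbol).** For every $L>0$ there is a function $g$ on the non-negative integers with the following property. If $\lambda\ge0$ and $N\sim\mathrm{Poi}(\lambda)$, then $\rho=g(N)-N\log\lambda-N+\lambda$ satisfies

$$|\mathbb E\rho|\le1/L,\qquad \mathbb E\rho^2\le25e^{2L}.$$

*Proof.* Let $\psi$ be the digamma function, and let $M_v\sim\mathrm{Poi}(L/v)$ for $v>0$. Put $g=g_0+g_1$, where $g_0(0)=-1$, $g_0(n)=n\psi(n)$ for $n\ge1$, and

$$g_1(n)=\int_0^\infty(-v)^n\,\mathbb P(M_v\ge n)\,\frac{dv}{(1+v)^2}.$$

Since $\mathbb P(M_v\ge n)\le\mathbb E\binom{M_v}{n}=(L/v)^n/n!$, we have $v^n\mathbb P(M_v\ge n)\le e^L$. This justifies the interchanges below and shows that $|g_1|\le e^L$. Also $g(0)=0$, so we may assume $\lambda>0$.

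*Mean.* We have $\psi(n+1)=\psi(1)+\int_0^1(1-(1-u)^n)\,du/u$ and $\mathbb E(1-u)^N=e^{-\lambda u}$. The standard identity for the exponential integral then gives

$$\mathbb E\psi(N+1)=\log\lambda+\int_1^\infty e^{-\lambda u}\,\frac{du}{u}.$$

Now $\mathbb Eg_0(N)=\lambda\,\mathbb E\psi(N+1)-e^{-\lambda}$, so integration by parts yields

$$\mathbb Eg_0(N)=\lambda\log\lambda-\int_0^\infty e^{-\lambda(1+v)}\frac{dv}{(1+v)^2}.$$

Let $s_j(z)=\sum_{n\le j}(-z)^n/n!$. Then

$$\mathbb Eg_1(N)=\int_0^\infty e^{-\lambda}\,\mathbb Es_{M_v}(v\lambda)\,\frac{dv}{(1+v)^2}.$$

Differentiating $e^zs_j(z)$ shows that $s_j(z)-e^{-z}=\int_0^ze^{w-z}(-w)^j/j!\,dw$. Moreover,

$$\mathbb E\frac{(-w)^{M_v}}{M_v!}=e^{-L/v}J_0\big(2\sqrt{wL/v}\big),$$

and the Bessel function satisfies $|J_0|\le1$. Thus $|\mathbb Es_{M_v}(z)-e^{-z}|\le e^{-L/v}$ for $z\ge0$. It follows that

$$|\mathbb E\rho|=|\mathbb Eg(N)-\lambda\log\lambda|\le\int_0^\infty e^{-L/v}v^{-2}\,dv=1/L.$$

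*Second moment.* Write

$$\rho=\Lambda+(g_0(N)-N\log N)+g_1(N),\qquad \Lambda=N\log(N/\lambda)-N+\lambda\ge0.$$

The middle term lies in $[-1,0]$, because $\log n-1/n\le\psi(n)\le\log n$. If $\lambda\ge1$, the bound $\Lambda\le(N-\lambda)^2/\lambda$ gives $\mathbb E\Lambda^2\le4$. If $\lambda<1$, the bound $\log u\le\sqrt u$ gives $\Lambda^2\le1+N^3/\lambda$, so $\mathbb E\Lambda^2\le6$. Hence $(\mathbb E\rho^2)^{1/2}\le\sqrt6+1+e^L\le5e^L$. ∎

The next lemma contains the upper bound of Theorem 8.

**Lemma 13 (Unbiased Estimators).** For every $t>0$ there is an unbiased estimator of $F(q)$ from samples of $q$, whose sample size is drawn independently of the data and has mean at most $t$. Its variance is

$$\lesssim\min\{\kappa/t,\ \kappa^2/t^2\}+\log^2r/t.$$

*Proof. Step 1: a linear statistic with a small remainder.* First let $F$ be the entropy. Draw $N\sim\mathrm{Poi}(t)$ samples. The counts $N_y\sim\mathrm{Poi}(tq(y))$ are independent. Put

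$$G_t=\frac1t\Big(N\log t+N-t-\sum_yg(N_y)\Big).$$

By Lemma 12, $G_t=A_t+R_t$, where

$$A_t=\frac1t\sum_yN_y\,\iota(y),\qquad|\mathbb ER_t|\le\frac K{Lt},\qquad\operatorname{Var}R_t\le\frac{25Ke^{2L}}{t^2},\tag{3}$$

and $\iota(y)=-\log q(y)$. We have $\mathbb E_q\iota^2\lesssim\log^2k$. Indeed, symbols with $q(y)\ge k^{-2}$ contribute at most $4\log^2k$ in total, and each other symbol contributes $\lesssim\sqrt{q(y)}\le1/k$. Taking $L=\frac14\log K$ gives

$$\mathbb EA_t=F(q),\qquad\operatorname{Var}A_t=\mathbb E_q\iota^2/t\lesssim\log^2r/t,\qquad\mathbb ER_t^2\lesssim\kappa^2/t^2.\tag{4}$$

The other two functionals are signed sums of at most three entropies, each on at most $K$ symbols. Define $G_t$ as the corresponding signed sum, computed on one common sample. The linear parts combine into $\iota=-\log q(y\mid z)$ for conditional entropy. For mutual information they combine into

$$\iota=\log q(y\mid z)-\log q(y)=\log q(z\mid y)-\log q(z).$$

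In both cases $\mathbb E_q\iota^2\lesssim\log^2r$, so (4) still holds.

*Step 2: removing the bias.* Take two independent batches, each of size $\mathrm{Poi}(s)$. Let $\Delta_s$ be $G_{2s}$ on their union, minus the average of $G_s$ on the two batches. The linear parts cancel exactly, so

$$\mathbb E\Delta_s=\mathbb EG_{2s}-\mathbb EG_s,\qquad\mathbb E\Delta_s^2\lesssim\kappa^2/s^2.$$

With independent $\xi_j\sim\mathrm{Bern}(3^{-j})$ and independent batches, define

$$U_t=G_t+\sum_{j\ge0}3^j\xi_j\,\Delta_{2^jt}.$$

Only the terms with $\xi_j=1$ are sampled. The expected sample size is $t+\sum_j3^{-j}2^{j+1}t=7t$. The series converges absolutely in $L^1$, and its mean telescopes to $\lim_{s\to\infty}\mathbb EG_s=F(q)$. Finally,

$$\operatorname{Var}U_t\lesssim\frac{\log^2r}t+\frac{\kappa^2}{t^2}\sum_{j\ge0}\Big(\frac34\Big)^j\lesssim\frac{\log^2r}t+\frac{\kappa^2}{t^2}.$$

*Step 3: small budgets.* We now obtain variance $\lesssim\kappa/t$. It suffices to treat a single entropy on at most $K$ symbols.

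Write the symbols as strings of $J=\lceil\log_2K\rceil$ bits, and let $h_j$ be the entropy of the first $j$ bits. Then $h_0=0$ and $0\le h_j-h_{j-1}\le\log2$. Put $\kappa_j=2^j/j$. Apply Step 2, with alphabet size $2^j$ and parameter $\kappa_j$, to both $h_j$ and $h_{j-1}$. Subtracting gives an unbiased estimator $E_j$ of $h_j-h_{j-1}$ with expected cost $14\kappa_j$ and

$$\mathbb EE_j^2\lesssim1+j^2/\kappa_j\lesssim1.$$

Let $p_j=t/\sqrt{\kappa\kappa_j}$. Sum $\mathrm{Poi}(p_j)$ independent copies of $E_j$ and divide by $p_j$. The result has mean $h_j-h_{j-1}$ and variance $\mathbb EE_j^2/p_j$. Add these results, computed independently, over $j\le J$. Since $\sum_{j\le J}\sqrt{\kappa_j}\lesssim\sqrt\kappa$, the total has expected cost $\lesssim t$ and variance $\lesssim\kappa/t$.

Use Step 2 if $t\ge\kappa$ and Step 3 otherwise, after rescaling $t$ by a constant. ∎

**Proof of the upper bounds in Theorems 4 and 10.** Take $\theta$ and $T$ from Lemma 11, and write $\phi_x=\phi(\pi_x/\theta)$. For each $x$ with $\pi_x>0$, estimate $F(q_x)$ independently by Lemma 13, with budget

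$$t_x=\kappa\phi_x+\pi_x\log^2r/\varepsilon^2.$$

The $\pi$-weighted sum of these estimates is unbiased. Checking $u\le1$ and $u\ge1$ separately shows that $u^2\min\{\phi(u)^{-1},\phi(u)^{-2}\}=\phi(u)$. The variance of the sum is therefore

$$\lesssim\sum_x\pi_x^2\min\{\phi_x^{-1},\phi_x^{-2}\}+\varepsilon^2=\theta^2T+\varepsilon^2=2\varepsilon^2.$$

The expected cost is at most $4\kappa\Phi(\pi,\varepsilon)+\log^2r/\varepsilon^2$.

For the information gains, also estimate $F$ without intervention, with budget $\kappa/\varepsilon+\log^2r/\varepsilon^2$. This adds variance $\lesssim\varepsilon^2$. It does not change the order of the cost, because $\Phi\gtrsim1/\varepsilon$.

Run the procedure with a small constant multiple of $\varepsilon$. By Chebyshev's inequality it fails with probability at most $1/6$. Abort if the schedule exceeds six times its mean length, which has probability at most $1/6$. ∎

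**Proof of the upper bound in Proposition 7.** Use $\mathrm{Poi}(n)$ units from the uniform stochastic intervention. The values of $X$ receive independent batches of size $\mathrm{Poi}(n/m)$. Average $G_{n/m}$ over these batches, now with $L=\frac14\log(mk)$. By (3), the bias is at most $4mk/(n\log(mk))$, and the variance is $\lesssim\log^2k/n+(mk)^{3/2}/n^2$. Since $(mk)^{3/4}\lesssim mk/\log(mk)$, Chebyshev's inequality and truncation finish the proof as above. ∎

**Proof of the upper bound in Theorem 9.** Draw $i$ uniformly from $\{1,\dots,\ell\}$ and draw $x\sim\pi$. Observe $\mathbf y_{<i}$ in one experiment under $\mathit{do}(X=x)$. The noise of $Y_i$ is independent of all earlier variables. Hence the conditional distribution of $Y_i$ given $\mathbf y_{<i}$ equals its distribution under $\mathit{do}(X=x,\mathbf Y_{<i}=\mathbf y_{<i})$.

Estimate the entropy of that distribution by Lemma 13 with $t=1$, and multiply by $\ell$. By (2), the result has mean $H_c(\mathbf Y)$. Its second moment is $\lesssim\ell^2(\kappa+\log^2k)\lesssim\ell^2\kappa$, and its expected cost is at most $2$. Average $O(\ell^2\kappa/\varepsilon^2)$ independent copies and truncate the schedule as before. ∎

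## Appendix C Proofs for the Lower Bounds

**Lemma 14 (Matching Moments).** There are absolute constants $\gamma\in(0,1]$ and $C$ with the following property. For each integer $D\ge1$ there are finitely supported variables $V^0,V^1\in[0,5D^2]$, with mean $1$ and second moment at most $C$, whose first $D$ moments agree and which satisfy

$$\mathbb EV^0\log V^0-\mathbb EV^1\log V^1\ge3\gamma.$$

*Proof.* Let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and put

$$P(u)=(1-u)(2-u)(3-u)\,\mathcal T_D\big(1+(3-u)/D^2\big).$$

Its roots are simple. They are $1,2,3$ and $u_j=3+D^2(1-\cos\alpha_j)$, where $\alpha_j=(2j-1)\pi/(2D)$ for $1\le j\le D$. (Here $\pi$ is the circle constant.) Since $u_j-3\asymp j^2$ and $D\sin\alpha_j\lesssim j$,

$$|P'(u_j)|=\frac{(u_j-1)(u_j-2)(u_j-3)}{D\sin\alpha_j}\gtrsim j^5.$$

Also $|P'(1)|,|P'(2)|\ge1$ and $|P'(3)|=2$. For each root $u$, put $\nu_u=1/P'(u)$. Then $\omega:=\frac12\sum_u|\nu_u|\asymp1$ and $\sum_u|\nu_u|u\lesssim1$.

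Expanding $1/P(z)=\sum_u\nu_u/(z-u)$ at infinity gives $\sum_u\nu_uu^i=0$ for $0\le i\le D+1$. Integrating the same identity along the negative axis gives

$$\sum_u\nu_u\log u=\int_0^\infty\frac{ds}{P(-s)}\ge\frac1{24\cosh\sqrt8}.$$

For the inequality, restrict to $s\le1$ and use $1\le\mathcal T_D(1+z/D^2)\le\cosh\sqrt{2z}$ for $z\ge0$.

Let $V^0$ take the value $u$ with probability $\nu_u^+/(\omega u)$, and let $V^1$ take it with probability $\nu_u^-/(\omega u)$. Put the remaining mass at $0$. The preceding relations give all the claims. ∎

**Lemma 15 (Hard Priors for One Intervention).** Let $k\ge k_0$, and also $d\ge k_0$ if $F$ involves $Z$. Let $\log K\le L\le K^{1/8}$ and $0<a\le1$. There are finitely supported priors $\mu_0,\mu_1$ on outcome distributions such that:

1. The values of $F$ on one support exceed those on the other by at least $\gamma a$.
2. For $t\le c_0K/(aL)$, the laws of $t$ samples under the two priors are within total variation $e^{-L}$ if $F=H(Y)$, and within $1/3$ otherwise.

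Here $c_0>0$ is an absolute constant.

*Proof. Construction.* Let $\Omega$ consist of the outcomes in which no coordinate takes its last value, so that $M=|\Omega|\ge K/2$. Put $D=\lceil3L\rceil$. For prior $i$, draw independent copies $(V_w)_{w\in\Omega}$ of $V^i$. Let $\bar V$ and $B$ be the averages of $V_w$ and of $V_w\log V_w$. Condition on the event

$$\mathcal E=\{|\bar V-1|\le K^{-1/8},\ |B-\mathbb EB|\le K^{-1/8}\}.$$

The summands have range $O(K^{1/4}\log K)$. Hoeffding's inequality gives, for an absolute $c>0$,

$$\mathbb P(\mathcal E^c)\le4\exp(-cK^{1/4}/\log^2K)\le e^{-2L}.$$

Define $\tilde q(w)=V_w/(M\bar V)$. On $\mathcal E$,

$$H(\tilde q)=\log M+\log\bar V-B/\bar V=\log M-\mathbb EV^i\log V^i+O(K^{-1/8}).$$

Thus the entropies under the two priors are separated by $2\gamma$. Finally, set $q=a\tilde q+(1-a)\delta_*$, where $*$ is the outcome with every coordinate at its last value. For all three functionals, $F(q)-aF(\tilde q)$ depends only on $a$. This proves the first claim for entropy.

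*Indistinguishability.* Put $\tau=1/(80D)$. Before conditioning, consider independent counts $N_w\sim\mathrm{Poi}(\tau V_w)$. The Poisson means are at most $D/16$, and their first $D$ moments agree under the two priors. Expanding $e^{-\lambda}\lambda^n/n!$ in powers of $\lambda$ bounds the total variation for one count by

$$\frac12\sum_{j>D}\frac{(D/8)^j}{j!}\le\frac12\sum_{j>D}(e/8)^j\le e^{-D}.$$

The count vectors are therefore within $Me^{-D}\le e^{-2L}$, and within $3e^{-2L}$ after conditioning on $\mathcal E$.

Given the weights, a random ordering of the counted symbols is an independent sample from $\tilde q$ of size $\mathrm{Poi}(\tau M\bar V)$. Since $\tau M\gtrsim K^{7/8}$, this size is at least $\tau M/4$ except with probability $e^{-2L}$. So the laws of $\lfloor\tau M/4\rfloor$ samples from $\tilde q$ are within $5e^{-2L}$.

Now take $t\le\tau M/(8a)$ samples from $q$. The positions of $*$ are independent of $\tilde q$. By Chernoff's bound, at most $\tau M/4$ samples differ from $*$, except with probability $e^{-2L}$. The total variation is thus at most $6e^{-2L}\le e^{-L}$. Since $\tau M\asymp K/L$, this proves the second claim for entropy.

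*The other functionals.* Let $\bar V_z$ be the average of the $k-1$ weights with second coordinate $z$. Relative entropy is at most the $\chi^2$ divergence, so on $\mathcal E$,

$$0\le\log(d-1)-H(\tilde q_Z)\le\frac1{d-1}\sum_z\Big(\frac{\bar V_z}{\bar V}-1\Big)^2\le\frac4{d-1}\sum_z(\bar V_z-1)^2.$$

The last expression has unconditional mean at most $4C/(k-1)$. The analogous expression for $Y$ has mean at most $4C/(d-1)$. For large $k_0$, both are at most $\gamma/2$ with probability at least $9/10$.

Condition on this event as well. Both marginal entropies are then within $\gamma/2$ of their maxima, while the joint entropies remain separated by $2\gamma$. Hence $H(Y\mid Z)$ and $I(Y;Z)$ under $\tilde q$ are each separated by at least $\gamma$. The total variation is at most $e^{-L}+1/5\le1/3$. ∎

The next lemma combines hard instances in a way that withstands adaptive strategies.

**Lemma 16 (Independent Errors Accumulate).** Let $(q_b)$ be finitely many independent random distributions with finitely supported priors, and let $f_b$ be real functions. Let $\sigma,t_b>0$ and $t=\sum_bt_b$. Suppose that every randomized estimator based on $\lfloor t_b\rfloor$ samples from $q_b$ misses $f_b(q_b)$ by at least $\sigma\sqrt{t_b}$ with probability at least $1/3$.

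Then every adaptive strategy with at most $t/12$ samples in total misses $f=\sum_bf_b(q_b)$ by at least $\sigma\sqrt t/10$ with probability at least $1/120$.

*Proof.* Reveal the first $\lfloor t_b\rfloor$ samples $\mathcal D_b$ of every source $b$. If the strategy requests more than these from source $b$, reveal $q_b$ itself and let the strategy simulate the further samples. Let $O$ be the set of sources revealed in this way. Each received more than $t_b$ requests, so $\sum_{b\in O}t_b\le t/12$.

Let $\mathcal F$ be generated by the strategy's random seed, all the $\mathcal D_b$, the set $O$, and $(q_b)_{b\in O}$. The estimate $\hat f$ is $\mathcal F$-measurable. Given the seed and all the $\mathcal D_b$, the $q_b$ are independent. Whether $O$ equals a given set then depends only on the $q_b$ in that set. Therefore, given $\mathcal F$, the $q_b$ with $b\notin O$ remain independent, each with its conditional law given $\mathcal D_b$.

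For every $b$, use fresh randomness to draw $q_b'$ from the conditional law of $q_b$ given $\mathcal D_b$. Put $\eta_b=f_b(q_b)-f_b(q_b')$. Since $f_b(q_b')$ is a randomized estimator, $\mathbb P(\eta_b^2\ge\sigma^2t_b)\ge1/3$.

The variable $\sum_bt_b\mathbf 1\{\eta_b^2\ge\sigma^2t_b\}$ lies in $[0,t]$ and has mean at least $t/3$. It is thus at least $t/6$ with probability at least $1/5$. On that event,

$$\sum_{b\notin O}\eta_b^2\ge\sigma^2t/12.\tag{5}$$

Given $\mathcal F$, the $\eta_b$ with $b\notin O$ are independent and symmetric. Condition also on their absolute values, which determine whether (5) holds. Then $W=\sum_{b\notin O}\eta_b$ is a sum with independent fair signs, so its fourth moment is at most three times the square of its second moment. By the Paley–Zygmund inequality, $W^2\ge\frac12\sum_{b\notin O}\eta_b^2$ with conditional probability at least $1/12$. Hence

$$\mathbb P(|W|\ge\sigma\sqrt t/5)\ge1/60.$$

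Given $\mathcal F$, the variables $f$ and $f-W$ have the same law. The triangle inequality therefore gives

$$\mathbb P(|W|\ge\sigma\sqrt t/5)\le2\,\mathbb P(|\hat f-f|\ge\sigma\sqrt t/10),$$

which proves the lemma. ∎

**Proof of the lower bounds in Theorems 4 and 10.** Every family $(q_x)$ is realized by an SCM with graph $X\to Y$, or with edges $X\to Z$, $X\to Y$ and $Z\to Y$ when $Z$ is present.

Let $x_0$ be a value of least protocol weight. Let $X=x_0$ in the absence of intervention, and let $q_{x_0}$ be a fixed point mass. The observational distribution is then fixed, and $Q=\pm\sum_x\pi_xF(q_x)$.

*The second term.* For all $x\ne x_0$, give $Y$ mass $1-p$ on one symbol and mass $p$ spread uniformly over $r-1$ others. Take $Z$ constant in the second row of the table, and $Z=Y$ in the third.

The derivative of $F$ in $p$ is at least $\log r$ on $[1/4,1/3]$, and $1-\pi_{x_0}\ge1/2$. So $p=1/4$ and $p=1/4+5\varepsilon/\log r$ give values of $Q$ more than $2\varepsilon$ apart. Each experiment contributes relative entropy $\lesssim\varepsilon^2/\log^2r$. The chain rule for relative entropy and Pinsker's inequality give $n^*\gtrsim\log^2r/\varepsilon^2$.

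If $K=k<k_0$, this also bounds the first term, because $\Phi\le\varepsilon^{-2}$. We may therefore assume that Lemma 15 applies.

*The first term.* Put $\varepsilon'=60\varepsilon/\gamma$, and take $\theta$ and $T$ from Lemma 11 at accuracy $\varepsilon'$. For small $\varepsilon_0$ we have $T\ge3/(4\varepsilon')\ge4$.

Group the values other than $x_0$ into blocks. Each value with $\pi_x\ge\theta$ forms its own block. Group the lighter values greedily into blocks of weight in $[\theta,2\theta)$. This leaves a remainder of weight less than $\theta$, whose values receive a fixed point mass as their outcome distribution.

Write the weight of block $b$ as $\theta u_b$, so that $u_b\ge1$. Every block satisfies $u_b^{2/3}\ge\frac12\sum_{x\in b}\phi(\pi_x/\theta)$. The value $x_0$ contributes at most $T/2$ to $T$, and the remainder contributes less than $1$. Hence

$$\sum_bu_b^{2/3}\ge\tfrac12(T/2-1)\ge T/8.$$

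Give all values in block $b$ one common outcome distribution $q_b$. Draw it, independently across blocks, from the equal mixture of the priors in Lemma 15 with $a=u_b^{-2/3}$ and $L=\log K$. Put

$$f_b=\theta u_bF,\qquad t_b=c_0\kappa u_b^{2/3},\qquad\sigma=\frac{\gamma\theta}{2\sqrt{c_0\kappa}}.$$

The two priors separate $f_b$ by at least $\gamma\theta u_b^{1/3}=2\sigma\sqrt{t_b}$. An estimate with error less than $\sigma\sqrt{t_b}$ therefore identifies the prior. With $\lfloor t_b\rfloor$ samples the total variation is at most $1/3$, so identification fails with probability at least $1/3$.

Lemma 16 applies, with $t\ge c_0\kappa T/8$. Every strategy with at most $t/12$ experiments therefore has, with probability at least $1/120$, an error of at least

$$\frac{\sigma\sqrt t}{10}\ge\frac{\gamma\theta\sqrt T}{20\sqrt8}=\frac{\gamma\varepsilon'}{20\sqrt8}>\varepsilon.$$

The median of a constant number of runs of a successful strategy fails with probability less than $1/120$ in every SCM. Consequently $n^*\gtrsim\kappa T\gtrsim\kappa\Phi(\pi,\varepsilon)$. ∎

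**Proof of the lower bound in Proposition 7.** The second term follows from Theorem 4. For the first, put $L=\log(mk)$, $a=5\varepsilon/\gamma$ and $t=\lfloor c_0k/(aL)\rfloor$. Suppose that $n\le mt/4$.

At least $m/2$ values of $X$ are assigned at most $t/2$ times in expectation. By independence and Chernoff's bound, each of them is assigned more than $t$ times with probability at most $e^{-t/6}\le e^{-L}$.

Under hypothesis $i$, draw the outcome distributions of these values independently from $\mu_i$, and fix all the others. The two hypotheses separate $H_c(Y)$ by at least $\gamma a/2>2\varepsilon$. The laws of the data are within total variation $2me^{-L}=2/k<1/3$. A successful estimator would force total variation at least $1/3$. Hence $n>mt/4\asymp mk/(\varepsilon L)$. ∎

**Proof of the lower bound in Theorem 8.** Suppose that an unbiased estimator has expected cost at most $t$ and variance at most $v$, with $0<v<\infty$. Choose $m$ so large that $\varepsilon:=\sqrt{6v/m}\le\varepsilon_0$.

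Run the estimator under each of $m$ interventions and average the results, aborting if more than $6mt$ experiments are requested. By the inequalities of Chebyshev and Markov, this is a successful strategy for the uniform protocol. Equation (1) gives

$$t\gtrsim\kappa\min\{v^{-1/2},v^{-1}\}+\log^2k/v.$$

Hence $v\gtrsim\min\{\kappa^2/t^2,\kappa/t\}$ and $v\gtrsim\log^2k/t$. ∎

**Proof of the lower bound in Theorem 9.** Repeat the argument for the first term of Theorem 4, with $\varepsilon'=60\varepsilon/(\gamma\ell)$ and $L=2\log k$.

For each block, choose one of the two priors by a fair coin. Draw the distributions of $Y_1,\dots,Y_\ell$ independently from that prior, and let the $Y_i$ be independent given $X$. The separation of the entropies is multiplied by $\ell$. With $t_b=c_0\kappa u_b^{2/3}/2$, the laws of $\lfloor t_b\rfloor$ samples of $\mathbf Y$ are within total variation $\ell e^{-L}\le1/k\le1/3$.

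An experiment that also intervenes on some of the $Y_i$ can be simulated from one sample of $\mathbf Y$, by overwriting those coordinates. Lemma 16 therefore applies to all strategies allowed in the theorem, and it gives the lower bound $\gtrsim\kappa\Phi(\pi,\varepsilon/\ell)$. For the uniform protocol on $m\ge\ell^2/\varepsilon^2$ values, Lemma 11 shows that this has order $\kappa\ell^2/\varepsilon^2$. ∎
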